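# A Short Convergence Proof for Online Convex Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex dictionary learning, introduced by Agarwal, Peng and Milenkovic, keeps each dictionary element in the convex hull of a fixed number of stored samples. Its main guarantee states that, almost surely, the surrogate and true approximation-errors converge and a subsequence of the dictionaries tends to a stationary point. The known proofs combine a stability estimate, a rate for the error caused by limited storage, quasi-martingales and empirical process theory. We give a short proof that needs none of these. It rests on one telescoping inequality, and its only probabilistic tool is the Azuma–Hoeffding bound for scalar sums. Under weaker assumptions, it recovers the full guarantee and shows that every limit point is stationary.

## 1 Introduction

Dictionary learning represents data by sparse combinations of a few learned vectors. Convex matrix factorization (Ding, Li & Jordan, 2010) makes these vectors interpretable by forming them as convex combinations of samples. Online dictionary learning (Mairal et al., 2010) handles large datasets by minimizing a running average of quadratic surrogates. Agarwal, Peng & Milenkovic (2019a) combined the two ideas in a batch algorithm with fixed storage, and later gave a single-sample version (Agarwal et al., 2019b).

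Both analyses have two stages. The first establishes a polynomial rate at which the constrained dictionary approaches the minimizer of the surrogate. The second inserts this rate into the quasi-martingale argument of Mairal et al. (2010). The batch analysis also calls on an $O(1/t)$ stability estimate for minimizers, a Donsker-type bound, the Glivenko–Cantelli theorem and a lemma on numerical series. General results on stochastic majorization-minimization do not remove this work. They assume exact minimization over a fixed set (Mairal, 2013; Razaviyayn et al., 2016) or quantitative control of the minimization error (Mensch et al., 2018; Lyu, 2022).

Our proof follows a different quantity: the *running mean of the true errors* of the past dictionaries. Up to a small fluctuation, the current surrogate value lies between the current true error and this mean. The mean is therefore almost decreasing, and it converges however poorly the surrogate is minimized. This removes the need for a rate in the first stage. It suffices that the minimization error tends to zero, which holds because some recent batch lies close to the minimizer.

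Several ingredients come from earlier work. Comparing the dictionary with past batches is an idea of Agarwal et al. (2019a). The closing tangency argument is due to Mairal et al. (2010), and we use it in the form given by Razaviyayn et al. (2016). Treating the noise through finitely many surrogate coefficients is standard for online EM (Cappé & Moulines, 2009) and has been applied to dictionary learning (Dieuleveut et al., 2025). The telescoping inequality is familiar from fictitious play (Monderer et al., 1997), and averaging over a short window is a classical Tauberian device (Hardy, 1949). Our contribution is to combine them around the running mean. No result of these works is assumed.

Sections 2 and 3 describe the model and the batch algorithm, and Section 4 contains the complete proof. Section 5 extends the result to the single-sample algorithm.

## 2 Notation and Problem Formulation

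We write $[k]=\{1,\dots,k\}$, $D[i]$ for the $i$th column of a matrix $D$, and $\operatorname{cvx}$ for the convex hull. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean (Frobenius for matrices).

The clusters $\mathcal C^{(1)},\dots,\mathcal C^{(k)}\subset\mathbb R^m$ are disjoint, compact and convex, and $P_i$ is a probability distribution on $\mathcal C^{(i)}$. Samples are drawn independently from $P=\frac1k\sum_i P_i$. The admissible dictionaries form the compact convex set

$$
\mathcal D=\{D\in\mathbb R^{m\times k}: D[i]\in\mathcal C^{(i)},\ i\in[k]\}.
$$

For a sparsity parameter $\lambda>0$ and any $D\in\mathbb R^{m\times k}$, let

$$
\ell(x,D,\alpha)=\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,
\qquad
g(D)=\int\min_{\alpha\in\mathbb R^k}\ell(x,D,\alpha)\,dP(x). \tag{1}
$$

The function $g$ is the *approximation-error*. We denote by $\alpha(x,D)$ a measurable choice of the minimizing coefficient vector. A point $D\in\mathcal D$ is *stationary* if $\langle\nabla g(D),D'-D\rangle\ge0$ for all $D'\in\mathcal D$.

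## 3 Online Convex Dictionary Learning

The algorithm of Agarwal et al. (2019a) stores a set $\hat X_t^{(i)}$ of $N_i\ge1$ samples for each cluster. As in their analysis, samples are assumed to be classified without error. Initially, $\hat X_0^{(i)}\subset\mathcal C^{(i)}$ and $D_0[i]$ is the average of $\hat X_0^{(i)}$. Iteration $t\ge1$ has three steps.

1. **Batch collection.** Draw samples until every cluster has appeared. The first sample from cluster $i$ becomes column $i$ of a matrix $X_t$.

2. **Sparse coding.** Encode the batch using $D_{t-1}$, and update the surrogate $\hat g_t$ by

$$
q_t(D)=\frac1k\sum_{i=1}^k\ell\big(X_t[i],D,\alpha(X_t[i],D_{t-1})\big),
\qquad S_t=\sum_{n=1}^t q_n,
\qquad \hat g_t=\frac{S_t}{t}. \tag{2}
$$

3. **Dictionary update.** For each $i$, form $\hat X_t^{(i)}$ by keeping $\hat X_{t-1}^{(i)}$ or by exchanging one of its points for $X_t[i]$. Make these choices, and choose $D_t$ with $D_t[i]\in\operatorname{cvx}(\hat X_t^{(i)})$, so as to minimize $\hat g_t(D_t)$. Ties are broken by a fixed measurable rule.

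Let $\mathcal F_t$ be generated by the initialization and $X_1,\dots,X_t$. The labels alone determine which samples enter a batch. Hence $X_t$ is independent of $\mathcal F_{t-1}$ and has law $P_1\otimes\dots\otimes P_k$ on $\mathcal D$.

In Step 3, keeping every stored set makes $D_{t-1}$ available, and making an exchange in every set makes $X_t$ available. Therefore

$$
D_t\in\mathcal D,\qquad S_t(D_t)\le S_t(D_{t-1}),\qquad S_t(D_t)\le S_t(X_t). \tag{3}
$$

We use nothing else about the update.

## 4 Convergence Analysis

Let $D_t^\star$ minimize $\hat g_t$ over $\mathcal D$. Define the minimization error and the running mean by

$$
\Delta_t=\hat g_t(D_t)-\hat g_t(D_t^\star)\ge0,
\qquad
\mu_t=\frac1t\sum_{n=0}^{t-1}g(D_n).
$$

### Assumptions

Each assumption below is implied by the one with the same label in Agarwal et al. (2019a).

**(A.1) Each distribution has full support in its cluster.** Every ball of positive radius centered in $\mathcal C^{(i)}$ has positive $P_i$-probability.

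**(A.2) The surrogates are eventually strongly convex.** Almost surely, there is a $\kappa>0$ such that $\nabla^2\hat g_t\succeq\kappa I$ for all large $t$.

**(A.3) The approximation-error is differentiable.** The function $g:\mathbb R^{m\times k}\to\mathbb R$ is differentiable at every point of $\mathcal D$.

### 4.1 Main Results

Lemma 1 shows that $\Delta_t\to0$, and Lemma 2 shows that $\mu_t$ converges. Theorem 3 then follows by a deterministic argument. We first record three facts.

*Boundedness.* Comparison with $\alpha=0$ gives $\lambda\|\alpha(x,D)\|_1\le\frac12\|x\|^2$, so all samples and coefficient vectors lie in fixed bounded sets. For $x$ and $\alpha$ in these sets, $\ell(x,\cdot,\alpha)$ is a nonnegative convex quadratic polynomial with uniformly bounded coefficients. Choose $M>0$ so that all these polynomials are bounded by $M$ and $M$-Lipschitz on $\mathcal D$. Averages and minima preserve these two bounds, so they also hold for $q_t$, $\hat g_t$ and $g$.

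*Telescoping.* Set $S_0=0$. By (3), $S_n(D_n)\le S_{n-1}(D_{n-1})+q_n(D_{n-1})$. Thus, for $0\le s\le t$,

$$
S_t(D_t)\le S_s(D_s)+\sum_{n=s+1}^t q_n(D_{n-1})\le S_s(D_s)+M(t-s). \tag{4}
$$

*Averaging.* Let $Z_n$ be real and $\mathcal F_n$-measurable, with $|Z_n|\le b$, and put $W_t=\sum_{n\le t}(Z_n-\mathbb E[Z_n\mid\mathcal F_{n-1}])$. The Azuma–Hoeffding inequality (Azuma, 1967) states that $\mathbb P(|W_t|\ge a)\le2e^{-a^2/(8b^2t)}$ for $a>0$. Taking $a=t^{2/3}$ and applying the Borel–Cantelli lemma gives

$$
\sum_{n=1}^t Z_n=\sum_{n=1}^t\mathbb E[Z_n\mid\mathcal F_{n-1}]+O(t^{2/3})\quad\text{almost surely.} \tag{5}
$$

**Lemma 1.** *Under (A.1), $\Delta_t\to0$ almost surely.*

*Proof.* For $1\le s\le t$, inequalities (4) and (3), followed by $S_s\le S_t$, give

$$
S_t(D_t)\le S_s(X_s)+M(t-s)\le S_t(X_s)+M(t-s).
$$

Subtracting $S_t(D_t^\star)$ and dividing by $t$, we obtain

$$
\Delta_t\le M\|X_s-D_t^\star\|+M(1-s/t). \tag{6}
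$$

Fix a rational $\varepsilon\in(0,1)$ and cover $\mathcal D$ by finitely many balls of radius $\varepsilon$ centered in $\mathcal D$. By (A.1), a batch falls in any given one of these balls with some probability $p>0$. By (5), that ball almost surely receives $p\varepsilon t+O(t^{2/3})$ of the batches $X_s$ with $(1-\varepsilon)t<s\le t$.

For all large $t$, every ball therefore contains such a batch, including a ball that contains $D_t^\star$. Then (6) gives $\Delta_t\le3M\varepsilon$. Let $\varepsilon\to0$. $\square$

**Lemma 2.** *Almost surely, there is a finite $C$ such that, for all $t\ge1$ and $D\in\mathbb R^{m\times k}$,*

$$
g(D)\le\hat g_t(D)+C(1+\|D\|^2)\,t^{-1/3}, \tag{7}
$$

$$
\hat g_t(D_t)\le\mu_t+Ct^{-1/3}. \tag{8}
$$

*Moreover, $\mu_t$ converges almost surely to a finite random limit $L$.*

*Proof.* Replacing each coefficient of $q_n$ by its conditional expectation given $\mathcal F_{n-1}$ yields the polynomial

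$$
\bar q_n(D)=\int\ell\big(x,D,\alpha(x,D_{n-1})\big)\,dP(x)\ \ge\ g(D).
$$

By (5), each of the finitely many coefficients of the quadratic $\hat g_t-\frac1t\sum_{n\le t}\bar q_n$ is $O(t^{-1/3})$. This proves (7).

Next, (4) with $s=0$ gives $\hat g_t(D_t)\le\frac1t\sum_{n\le t}q_n(D_{n-1})$. Since $\mathbb E[q_n(D_{n-1})\mid\mathcal F_{n-1}]=g(D_{n-1})$, another use of (5) proves (8).

As $\mathcal D$ is bounded, (7) and (8) imply that for some finite $C'\ge0$,

$$
\mu_{t+1}-\mu_t=\frac{g(D_t)-\mu_t}{t+1}\le C't^{-4/3}.
$$

Hence $\mu_t+C'\sum_{n\ge t}n^{-4/3}$ is nonincreasing and nonnegative, and $\mu_t$ converges. $\square$

**Theorem 3.** *Under (A.1)–(A.3), the following hold almost surely:*

1. *$\|D_t-D_t^\star\|\to0$.*
2. *The sequences $\hat g_t(D_t)$, $\hat g_t(D_t^\star)$, $g(D_t)$ and $g(D_t^\star)$ all converge to $L$.*
3. *Every limit point of $\{D_t\}$ is a stationary point of $g$ on $\mathcal D$. In particular, since $\mathcal D$ is compact, a subsequence converges to a stationary point.*

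*Proof.* Fix an outcome for which (A.2) and the conclusions of both lemmas hold.

*Part 1.* For $n\ge t$, inequality (4) gives $S_t(D_n)\le S_n(D_n)\le S_t(D_t)+M(n-t)$. Since $D_t^\star$ minimizes $\hat g_t$ over the convex set $\mathcal D$, assumption (A.2) yields, for large $t$,

$$
\frac\kappa2\|D_n-D_t^\star\|^2\le\hat g_t(D_n)-\hat g_t(D_t^\star)\le\Delta_t+M\,\frac{n-t}{t}. \tag{9}
$$

Take $n=t$ and apply Lemma 1.

*Part 2.* Fix $\delta>0$ and put $T=\lceil(1+\delta)t\rceil$. The ratio $T/(T-t)$ is at most $1+1/\delta$, so Lemma 2 gives

$$
\frac1{T-t}\sum_{n=t}^{T-1}g(D_n)=\mu_t+\frac{T}{T-t}(\mu_T-\mu_t)\longrightarrow L. \tag{10}
$$

By (9), each $g(D_n)$ in this average is within $M\sqrt{2(\Delta_t+M\delta)/\kappa}$ of $g(D_t^\star)$. Consequently,

$$
\limsup_{t\to\infty}|g(D_t^\star)-L|\le M\sqrt{2M\delta/\kappa}.
$$

Letting $\delta\to0$ proves $g(D_t^\star)\to L$, and Part 1 then gives $g(D_t)\to L$. By (7) and (8), $g(D_t)-o(1)\le\hat g_t(D_t)\le\mu_t+o(1)$, so $\hat g_t(D_t)\to L$. Finally, $\hat g_t(D_t^\star)=\hat g_t(D_t)-\Delta_t\to L$.

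*Part 3.* Suppose that $D_{t_j}\to D_\infty$. The coefficients of the surrogates are bounded, so along a further subsequence they converge to those of a quadratic polynomial $G$. Passing to the limit in (7), in Part 2, and in the inequality $\hat g_t\ge\hat g_t(D_t^\star)$ on $\mathcal D$, we find

$$
G\ge g\ \text{ on }\mathbb R^{m\times k},\qquad
G(D_\infty)=L=g(D_\infty),\qquad
G\ge L\ \text{ on }\mathcal D.
$$

Thus $G-g$ has an unconstrained minimum at $D_\infty$, and (A.3) gives $\nabla g(D_\infty)=\nabla G(D_\infty)$. The point $D_\infty$ also minimizes $G$ over the convex set $\mathcal D$. Hence, for every $D\in\mathcal D$,

$$
\langle\nabla g(D_\infty),D-D_\infty\rangle=\langle\nabla G(D_\infty),D-D_\infty\rangle\ge0.\qquad\square
$$

### 4.2 Remarks

Theorem 3 contains the full guarantee of Agarwal et al. (2019a). Part 2 gives all three claims of their Lemma 4. Parts 1 and 3 strengthen their Lemmas 2 and 5, each of which concerns a single subsequence. They suggest enforcing (A.2) and (A.3) through quadratic regularization, and adding positive multiples of $\|D\|^2$ or $\|\alpha\|^2$ to $\ell$ leaves our proof unchanged.

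The existence of a stationary limit point does not even require (A.2). Since $\mu_t\to L$, we have $\limsup_t g(D_t)\ge L$. Along a subsequence attaining this upper limit, (7) and (8) force both $g(D_t)$ and $\hat g_t(D_t)$ to tend to $L$. By Lemma 1, so does $\hat g_t(D_t^\star)$. The proof of Part 3 then applies to any limit point of that subsequence.

## 5 Extension to Single-Sample Updates

The algorithm of Agarwal et al. (2019b) draws one sample $x_t\sim P$ per iteration, where the clusters need not be equally likely. It sets $q_t=\ell(x_t,\cdot,\alpha(x_t,D_{t-1}))$ and allows an exchange only in the stored set with index $i_t$. In one variant, $i_t$ is the label of $x_t$. In the other, $i_t$ is an independent uniform index, and every $\mathcal C^{(i)}$ is replaced by the convex hull of all clusters.

For both variants, the pairs $(x_t,i_t)$ are i.i.d. with $x_t\in\mathcal C^{(i_t)}$, and they replace the batches in the definition of $\mathcal F_t$. Assumption (A.1) becomes

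$$
\mathbb P(i_t=i,\ \|x_t-z\|\le r)>0\qquad\text{for all } i\in[k],\ z\in\mathcal C^{(i)},\ r>0. \tag{11}
$$

Let $X_t$ now denote $D_{t-1}$ with column $i_t$ replaced by $x_t$. Then (3) still holds, and only Lemma 1 needs a new proof.

**Lemma 4.** *Under (11), the single-sample algorithm satisfies $\Delta_t\to0$ almost surely.*

*Proof.* Fix a rational $\varepsilon\in(0,\frac12)$. If $\Delta_n>\varepsilon$, convexity gives $\langle\nabla\hat g_n(D_n),D_n^\star-D_n\rangle<-\varepsilon$, so some column $i$ contributes less than $-\varepsilon/k$ to this inner product. Moving that column to $z=(1-\eta)D_n[i]+\eta D_n^\star[i]$ changes $\hat g_n$ by at most $-\eta\varepsilon/k+K\eta^2$. Here $K$ is deterministic, because $\mathcal D$ and the coefficients are bounded. Fix $\eta\in(0,1)$ so that this bound is negative, and denote the bound by $-2c$.

Call $n\ge1$ *successful* if $\hat g_n(X_{n+1})\le\hat g_n(D_n)-c$. When $\Delta_n>\varepsilon$, success occurs whenever $i_{n+1}=i$ and $\|x_{n+1}-z\|\le c/M$. Cover each $\mathcal C^{(i)}$ by finitely many balls of radius $c/(2M)$ centered in it. Applying (11) to these balls shows that, on $\{\Delta_n>\varepsilon\}$, success has conditional probability at least a fixed $p>0$ given $\mathcal F_n$.

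For successful $n$, (3) gives $S_{n+1}(D_{n+1})\le S_n(D_n)+M-cn$. Using (4) for the other steps, we obtain

$$
0\le S_t(D_t)\le Mt-c\sum_{n<t,\ n\text{ successful}}n.
$$

So at most $2M/c$ indices in $[(1-\varepsilon)t,t)$ are successful. By (5), applied to the indicators of success, almost surely only $O(t^{2/3})$ indices in this interval have $\Delta_n>\varepsilon$. For large $t$, the interval therefore contains an $s$ with $\Delta_s\le\varepsilon$. From (4) and $\min_{\mathcal D}S_s\le\min_{\mathcal D}S_t$, we conclude that

$$
t\Delta_t\le s\Delta_s+M(t-s)\le(1+M)\varepsilon t.
$$

Let $\varepsilon\to0$. $\square$

Theorem 3 thus holds for both single-sample variants. Agarwal et al. (2019b) word their theorem as convergence to a stationary point. We obtain it in the sense of Mairal et al. (2010): the distance from $D_t$ to the stationary set tends to zero. Inequality (9) also gives $\|D_{t+1}-D_t\|\to0$, so the dictionaries have a single limit whenever that set is finite. We do not claim a single limit in general.

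## References

Agarwal, A., Peng, J., & Milenkovic, O. (2019a). Online convex dictionary learning. Preprint, an early version of arXiv:1904.02580.

Agarwal, A., Peng, J., & Milenkovic, O. (2019b). Online convex matrix factorization with representative regions. In *Advances in Neural Information Processing Systems 32*, (pp. 13242–13252).

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal, 19*(3), 357–367.

Cappé, O. & Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society, Series B, 71*(3), 593–613.

Dieuleveut, A., Fort, G., Hegazy, M., & Wai, H.-T. (2025). Federated majorize-minimization: Beyond parameter aggregation. arXiv:2507.17534.

Ding, C. H., Li, T., & Jordan, M. I. (2010). Convex and semi-nonnegative matrix factorizations. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 32*(1), 45–55.

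Hardy, G. H. (1949). *Divergent Series*. Clarendon Press.

Lyu, H. (2022). Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652.

Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems 26*.

Mairal, J., Bach, F., Ponce, J., & Sapiro, G. (2010). Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research, 11*, 19–60.

Mensch, A., Mairal, J., Thirion, B., & Varoquaux, G. (2018). Stochastic subsampling for factorizing huge matrices. *IEEE Transactions on Signal Processing, 66*(1), 113–128.

Monderer, D., Samet, D., & Sela, A. (1997). Belief affirming in learning processes. *Journal of Economic Theory, 73*, 438–452.

Razaviyayn, M., Sanjabi, M., & Luo, Z.-Q. (2016). A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks. *Mathematical Programming, 157*(2), 515–545.
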